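# The cost of truncating an estimator for the proportion of true null hypotheses at one: sharp FDR bounds for fixed and data-driven thresholds under discrete setup

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for the proportion of true null hypotheses ($\pi_0$) are routinely truncated at one before they are plugged into the Benjamini-Hochberg procedure. The effect of this step on the false discovery rate (FDR) is determined for independent $p$-values. Two existing FDR control theorems for discrete tests are shown to fail because of it. For a large class of estimators with fixed thresholds, including Storey's, the FDR after truncation is at most $1.18559\ldots$ times the nominal level, and this constant is sharp. An estimator is then introduced in which every discrete test has its own threshold, chosen sequentially from the data. It gives exact FDR control, and its sharp truncation constant is $1+1/e$.

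**Keywords**: Multiple hypotheses testing, Adaptive Benjamini-Hochberg procedure, Discrete $p$-values, Optional stopping.

**MSC 2010:** 62F03, 62J15.

## 1 Introduction

For independent $p$-values, the procedure of Benjamini and Hochberg (1995) (henceforth BH) at level $\alpha$ has FDR at most $\pi_0\alpha$. The adaptive BH procedure (henceforth ABH) recovers the lost power by working at level $\alpha/\hat\pi_0$ (Storey et al. 2004, Benjamini et al. 2006, Blanchard and Roquain 2009). For discrete tests, Chen et al. (2018) and Biswas and Chattopadhyay (2020) constructed $\hat\pi_0$ by comparing each $p$-value with a threshold taken from its own support. Both algorithms replace a trial estimate by one when it exceeds one. This guarantees that ABH rejects whatever BH rejects. However, the proof of FDR control in Biswas and Chattopadhyay (2020) treats only the untruncated estimates. How large can the FDR of the procedure they actually define be?

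Some excess is to be expected, since BH already uses up its level when all the $p$-values are uniform. Indeed, the known valid plug-in procedures either allow $\hat\pi_0>1$ or lower the level (see Goeman 2026). The closest quantitative results are due to Li and Barber (2019) and Gao and Roquain (2026). The former obtained the bound $\alpha\{1+O(m^{-1/2})\}$ for $m$ tests and a truncated Storey estimator with a fixed tuning parameter. The latter absorbed the truncation into a simulated normalizing factor, which they bounded for large $m$. Neither gives a sharp constant or a bound that is uniform in the tuning parameter. We obtain both.

The answer depends on whether the thresholds are fixed or data-driven. A data-driven choice was left open by Biswas and Chattopadhyay (2020), and for heterogeneous discrete tests we first have to establish its validity without truncation. The results of Meah and Döhler (2026) and Ignatiadis et al. (2026) allow test-specific thresholds that are fixed in advance. Those of MacDonald et al. (2019) and Gao (2023) allow one common threshold chosen by a stopping rule. We allow all $m$ thresholds to be chosen separately and sequentially, with no correction to the level. Lei and Fithian (2018) used sequential test-specific thresholds earlier, in a procedure that is not of plug-in type.

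Section 2 fixes the notation and gives a counterexample. Section 3 describes the sequential estimator. The two theorems are stated and proved in Section 4, and Section 5 discusses their use and scope.

## 2 Background

Let $\mathcal I=\{1,\dots,m\}$ index the hypotheses. Let $\mathcal T$ and $\mathcal F$ index the true and the false nulls, and put $m_0=|\mathcal T|$ and $\pi_0=m_0/m$. We treat $\mathcal T$ as fixed; a random $\mathcal T$ is handled by conditioning. The $p$-values $p_1,\dots,p_m$ are independent throughout. Each $p_i$ takes values in a known support $S_i\subset(0,1]$, and
$$P(p_i\le s)=s\qquad\text{for } s\in S_i,\ i\in\mathcal T.$$
The support is either finite, as for Binomial tests (BT) and Fisher's exact tests given the total counts, or equal to $(0,1]$. Hence the true null $p$-values can be represented as
$$p_i=\min\{s\in S_i:s\ge U_i\},\tag{1}$$
where the $U_i$ are iid Uniform$(0,1)$ and independent of the other $p$-values.

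With $I$ denoting an indicator, the estimator of Storey et al. (2004) is
$$\hat\pi_0^S(\tau)=\frac{1+\sum_{i\in\mathcal I}I(p_i>\tau)}{m(1-\tau)}.$$
More generally, we call $\beta$ an *additive estimator with parameter* $\eta\in(0,1)$ if
$$\beta=\frac1m\Big[\frac1{1-\eta}+\sum_{i\in\mathcal I}g_i(p_i)\Big],\qquad E\min\Big\{g_i(p_i),\frac1{1-\eta}\Big\}\ge1\ \text{ for } i\in\mathcal T,\tag{2}$$
where the $g_i$ are fixed, non-negative and non-decreasing functions on $[0,1]$. Besides $\hat\pi_0^S(\eta)$, this definition covers the following.

- Chen et al. (2018) round $\tau$ down to $\lambda_i\in S_i\cup\{0\}$ and use $g_i(p)=I(p>\lambda_i)/(1-\lambda_i)$, with $\eta=\tau$.
- Biswas and Chattopadhyay (2020) round $\tau$ up to $\lambda_i\in S_i$ and use $g_i(p)=(1-\tau)I(p>\lambda_i)/\{(1-\eta)(1-\lambda_i)\}$, with $\eta=\max_i\lambda_i$.
- Meah and Döhler (2026) use $g_i=\psi_i/\nu_i$, where $\psi_i$ is $[0,1]$-valued with null mean at least $\nu_i$, and $1-\eta=\min_i\nu_i$.

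The final estimators in the first two works, denoted $\hat\pi_0^G$ and $\hat\pi_0^H$ respectively, combine $n$ tuning parameters in the form
$$\hat\pi_0=\frac1n\sum_{j=1}^n\min\{1,\beta_j\}.\tag{3}$$
Theorem 2 of Chen et al. (2018) and Theorem 1 of Biswas and Chattopadhyay (2020) assert FDR control for these estimators. After Biswas (2020) found an error in the first proof, Chen and Doerge (2020) added the condition that the tuning parameters lie in every $S_i$. The following example shows that both assertions fail even under this condition.

Take $\alpha=0.05$ and $m=8$ two-sided BTs, each with total count $60$, and let all the nulls be true. With $X\sim\text{Binomial}(60,1/2)$, the common support contains
$$s_1=2P(X\le19)\approx0.006218,\quad s_2=2P(X\le20)\approx0.013489,\quad \tau=2P(X\le28)\approx0.698883.$$
With this single tuning parameter, $\hat\pi_0^G=\hat\pi_0^H=\min\{1,\hat\pi_0^S(\tau)\}$. The first critical value of ABH is always at least $\alpha/8>s_1$. When no $p$-value exceeds $\tau$, it equals $\alpha(1-\tau)>s_2$. Therefore
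$$\mathrm{FDR}\ge1-(1-s_1)^8+(\tau-s_1)^8-(\tau-s_2)^8>0.0529.$$

## 3 Method of estimation

Fix $\rho\in(0,1)$. Only $p$-values not exceeding $\rho$ will be eligible for rejection, as in MacDonald et al. (2019). The others are examined one question at a time.

### Algorithm 1

- Start from $\lambda_i=\max\{s\in S_i\cup\{0\}:s\le\rho\}$ for $i\in\mathcal I$. Observe the active set $A=\{i:p_i>\lambda_i\}$, which equals $\{i:p_i>\rho\}$.
- Either stop, or select $i\in A$ and $s\in S_i$ with $\lambda_i<s<1$. In the second case, reset $\lambda_i$ to $s$, observe whether $p_i>s$, and remove $i$ from $A$ if it is not. Repeat this step.
- On stopping, put $\eta=\max_{i\in\mathcal I}\lambda_i$ and compute
$$\hat\beta=\frac1m\Big[\frac1{1-\eta}+\sum_{i\in A}\frac1{1-\lambda_i}\Big],\qquad 
\hat\pi_0^D=\Big[m\int_0^{1-\eta}\prod_{i\in A}\Big(1-\frac u{1-\lambda_i}\Big)du\Big]^{-1}.$$

We call the initial active set together with the answers received so far the *record*. A *rule* is any way of making the decisions in the second step from the record and from fixed information, such as the supports and total counts. We require a bounded number of steps, which is automatic for finite supports. For instance, one may group the tests by total count and raise the thresholds in each group for as long as that group's contribution to $\hat\beta$ decreases.

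The second estimator is never larger than the first. Put $w_i=(1-\eta)/(1-\lambda_i)\in(0,1]$. Bernoulli's inequality gives $1-w_ix\ge(1-x)^{w_i}$ on $[0,1]$, so
$$\frac1{m\hat\pi_0^D}=(1-\eta)\int_0^1\prod_{i\in A}(1-w_ix)\,dx\ge\frac{1-\eta}{1+\sum_{i\in A}w_i}=\frac1{m\hat\beta}.\tag{4}$$
The inequality is strict unless all the active thresholds equal $\eta$. In that case both estimators reduce to $\hat\pi_0^S(\eta)$.

### 3.1 Bias of the estimator

For $i\in\mathcal T$, the quantity $I(i\in A)/(1-\lambda_i)$ initially has mean one. When $\lambda_i$ is raised to $s$, the index $i$ stays active with conditional probability $(1-s)/(1-\lambda_i)$, so the mean is unchanged. Thus, for every rule,
$$\mathrm{Bias}(\hat\beta)=\frac1mE\Big[\frac1{1-\eta}+\sum_{i\in A\cap\mathcal F}\frac1{1-\lambda_i}\Big].$$
The extra bias that a common threshold incurs by missing the supports of the true null $p$-values is absent.

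## 4 FDR control by adaptive BH algorithm

ABH with cut-off $\rho$ is the step-up procedure with critical values $\min\{\rho,\ i\alpha/(m\hat\pi_0)\}$, $i\in\mathcal I$. The usual ABH has $\rho=1$. Write $\hat\pi_{0k}$ for the estimator computed with $p_k$ replaced by $0$. We use the known bound
$$\mathrm{FDR}\le\alpha\sum_{k\in\mathcal T}E\Big[\frac1{m\hat\pi_{0k}}\Big].\tag{5}$$
It holds in each of two cases.

1. $\rho=1$ and $\hat\pi_0$ is non-decreasing in every $p$-value (Blanchard and Roquain 2009, Theorem 11).
2. $\hat\pi_0=\hat\pi_{0k}$ whenever $p_k\le\rho$ (see Gao and Roquain 2026, Theorem 3.1).

To check the second case, let $R_k$ be the number of rejections when $p_k$ is replaced by $0$. If hypothesis $k$ is rejected, the actual number of rejections is $R_k$, and $p_k\le\alpha R_k/(m\hat\pi_{0k})$. Since $(R_k,\hat\pi_{0k})$ is independent of $p_k$, (5) follows.

We also use the identity of Simes (1986): for $l$ iid Uniform$(0,1)$ variables and $x\ge0$, the probability that $U_{(i)}\le ix/l$ for some $i$ is $\min\{1,x\}$.

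For $0<\eta<1$ define
$$K_m(\eta)=1-\eta^m+\binom{m-1}{r}(1-\eta)^r\eta^{m-r},\qquad r=\lfloor m(1-\eta)\rfloor.$$
Let $\mu_*=3.49203\ldots$ be the real root of $\mu^2(\mu-3)=6$, and put
$$\kappa=1+\tfrac12\mu_*^2e^{-\mu_*}=1.18559\ldots$$

**Theorem 1**: Consider the usual ABH with the estimator (3), where $\beta_j$ is additive with parameter $\eta_j$.

(a) For every $m$, $\mathcal T$ and $\alpha$,
$$\mathrm{FDR}\le\frac\alpha n\sum_{j=1}^nK_m(\eta_j)\le\kappa\alpha.$$

(b) Let $\hat\pi_0=\min\{1,\hat\pi_0^S(\eta)\}$, and let all the nulls be true with uniform $p$-values. Then $\mathrm{FDR}=\alpha K_m(\eta)$ whenever $\alpha\max\{1,m(1-\eta)\}\le\eta$. For any fixed $\alpha,\eta\in(0,1)$,
$$\frac{\mathrm{FDR}}\alpha-1\sim\sqrt{\frac{\eta}{2\pi m(1-\eta)}}\qquad\text{as } m\to\infty.$$

(c) Let $\alpha\le1/4$. For each of $\hat\pi_0^G$ and $\hat\pi_0^H$, the supremum of the FDR over finite families of BTs and over the tuning parameters is exactly $\kappa\alpha$.

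A trial estimator of Biswas and Chattopadhyay (2020) may have $\eta_j=1$. It then equals one after truncation, and (a) remains true with $K_m(1)=1$.

**Proof of Theorem 1**: We proceed in four steps.

*Step 1: the first inequality in (a).* The estimator (3) is non-decreasing, so (5) applies. As in Biswas and Chattopadhyay (2020), the AM-HM inequality reduces the problem to $n=1$. Write
$$q=1-\eta,\qquad\mu=mq,\qquad h(x)=\max\{1/m,\ q/x\},$$
and let $B_l$ denote a Binomial$(l,q)$ variable. Fix $k\in\mathcal T$ and put $\mathcal T_k=\mathcal T\setminus\{k\}$. By (2), the independent variables $\xi_i=\min\{1,qg_i(p_i)\}$, $i\in\mathcal T_k$, lie in $[0,1]$ and have means at least $q$. Also
$$\frac1{m\hat\pi_{0k}}\le h\Big(1+\sum_{i\in\mathcal T_k}\xi_i\Big).$$
Any convex non-increasing function $\phi$ satisfies $E\phi(\xi_i)\le(1-q)\phi(0)+q\phi(1)$. Since $h$ is convex and non-increasing, we may replace the $\xi_i$ one at a time by Bernoulli$(q)$ variables. This is the convex ordering device of Meah and Döhler (2026). It gives
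$$\mathrm{FDR}\le\alpha\,m_0\,Eh(1+B_{m_0-1}).$$

From $lqP(B_{l-1}=x-1)=xP(B_l=x)$ we obtain, for $l\ge1$,
$$l\,Eh(1+B_{l-1})=E\big[\max\{B_l/\mu,1\}\,I(B_l\ge1)\big]=1-\eta^l+E(B_l/\mu-1)_+.\tag{6}$$
The right hand side increases with $l$, so its largest value for $l\le m$ is at $l=m$. Next,
$$E(B_m/\mu-1)_+=P(B_{m-1}\ge r)-P(B_m\ge r+1)=\eta P(B_{m-1}=r),\tag{7}$$
which is de Moivre's formula for the mean deviation. Thus (6) equals $K_m(\eta)$ at $l=m$, as required.

*Step 2: $K_m(\eta)\le\kappa$.* If $r=0$, then $K_m(\eta)=1$. Otherwise $1\le r\le m-1$, and $K_m(\eta)-1=a-z$ with
$$a=\binom{m-1}rq^r\eta^{m-r},\qquad z=\eta^m.$$
Choose $s\in[r,r+\frac12]$ and put $\gamma=(s-r)/r$. With the convention $0^0=1$, we have $(1-x)x^\gamma\le c_\gamma=\gamma^\gamma/(1+\gamma)^{1+\gamma}$ for all $x>0$. Taking $x=z/a$ and then maximizing over $q$,
$$a-z\le c_\gamma a^{1+\gamma}z^{-\gamma}=c_\gamma\binom{m-1}r^{s/r}q^s(1-q)^{m-s}\le c_\gamma\binom{m-1}r^{s/r}\Big(\frac sm\Big)^s\Big(1-\frac sm\Big)^{m-s}.$$
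Let $f(x)=-\log(1-x/m)$, so that $\int_0^sf=s+(m-s)\log(1-s/m)$. The last bound equals
$$b(r,s)\exp\Big\{\int_0^sf-\frac sr\sum_{j=1}^rf(j)\Big\},\qquad b(r,s)=\gamma^\gamma\Big[\frac{s^{r-1}}{(r-1)!}\Big]^{1+\gamma}e^{-s}.\tag{8}$$

We claim that the exponent in (8) is not positive. Since $s^{-1}\int_0^sf$ increases with $s$, it suffices to treat $s=r+\frac12$. The function $f$ is convex with $f(0)=0$. Hence $\int_0^{1/2}f\le f(1)/8$, and for $1\le j\le r$,
$$\int_{j-1/2}^{j+1/2}f\le\frac{f(j-\frac12)+f(j+\frac12)}2=f(j)+\frac12\log\Big(1+\frac1{4(m-j)^2-1}\Big).$$
Using $\log(1+x)\le x$ and telescoping, the logarithmic terms add up to at most
$$\frac r{2(2m-2r-1)(2m-1)}\le\frac r{2(2m-1)}\le\frac r4f(1).$$
The last inequality holds because $f(1)=\int_{m-1}^mdx/x\ge2/(2m-1)$. Convexity also gives $f(j)\ge jf(1)$, so $\frac1{2r}\sum_{j=1}^rf(j)\ge\frac{r+1}4f(1)$. Altogether
$$\int_0^{r+1/2}f\le\sum_{j=1}^rf(j)+\frac{2r+1}8f(1)\le\Big(1+\frac1{2r}\Big)\sum_{j=1}^rf(j),$$
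which proves the claim.

Thus $K_m(\eta)-1\le b(r,s)$, a bound that does not involve $m$. We choose $s$ as follows.

| $r$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $s$ | $3/2$ | $5/2$ | $\mu_*$ | $9/2$ | $r$ |
| $b(r,s)$ | $<0.158$ | $<0.183$ | $\kappa-1$ | $<0.183$ | $<0.176$ |

For $r=3$, the equation defining $\mu_*$ says that $\gamma s^2/2=1$, so $b(3,\mu_*)=\mu_*^2e^{-\mu_*}/2$. For $r\ge5$, $b(r,r)=r^re^{-r}/r!$ is decreasing in $r$ and equals $0.1754\ldots$ at $r=5$. This completes the proof of (a).

*Step 3: part (b).* Here the FDR is the probability of at least one rejection. Let $W\sim\text{Binomial}(m,q)$ count the $p$-values above $\eta$, so that $1/\hat\pi_0=mh(1+W)$. Given $W$, the other $m-W$ values are iid Uniform$(0,\eta)$. Applying Simes' identity to them (compare Heesen and Janssen 2015),
$$\mathrm{FDR}\ge E\min\{1,\alpha Z\},\qquad Z=\frac{(m-W)\,h(1+W)}\eta.$$
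Since $(m-w)P(W=w)=m\eta P(B_{m-1}=w)$, equations (6) and (7) give $EZ=K_m(\eta)$. Moreover $Z\le\max\{1,\mu\}/\eta$. Under the stated condition we therefore have $\alpha Z\le1$, and the lower bound matches (a).

Now fix $\alpha$ and $\eta$. By Hoeffding's inequality, $P(\alpha Z>1)$ is exponentially small in $m$, and $Z\le m/\eta$. So $\mathrm{FDR}-\alpha K_m(\eta)$ is exponentially small. Stirling's formula applied to $K_m(\eta)$ gives the asymptotic relation.

*Step 4: part (c).* Take $\eta=1-\mu_*/m$. For large $m$ the condition in (b) holds, because $\alpha\mu_*<1$. By the Poisson limit,
$$K_m(\eta)\to1+e^{-\mu_*}(\mu_*^3/6-1)=\kappa.$$
Fix such an $m$ and consider $m$ true null BTs with a common total count $c$. Use one tuning parameter $\tau_c$ from their support, with $\tau_c\to\eta$ as $c\to\infty$. Both estimators then equal $\min\{1,\hat\pi_0^S(\tau_c)\}$.

The gaps in the support tend to zero, so $p_i\to U_i$ in (1). Almost surely, no $U_i$ equals $\eta$ or any of the finitely many possible limiting critical values. Hence the indicator of a rejection converges almost surely, and the FDR tends to $\alpha K_m(\eta)$. Letting $m\to\infty$ finishes the proof. $\square$

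We now turn to data-driven thresholds.

**Theorem 2**: Let $\hat\pi_0$ be $\hat\pi_0^D$ or $\hat\beta$, obtained from Algorithm 1 with any rule, and let ABH use the cut-off $\rho$.

(a) ABH with $\hat\pi_0$ has $\mathrm{FDR}\le\alpha$.

(b) ABH with $\min\{1,\hat\pi_0\}$ has
$$\mathrm{FDR}\le\alpha\{1+(1-1/m)^m\}<(1+e^{-1})\alpha.$$
If no threshold ever exceeds a constant $\bar\eta\in(0,1)$, it also has $\mathrm{FDR}\le\alpha\{K_m(\bar\eta)+\bar\eta^m\}$.

(c) For all $\alpha,\rho\in(0,1)$, the supremum of the FDR in (b) over rules and finite families of BTs is at least $\alpha(1+e^{-1}-e^{-1/\alpha})$. In particular, the constant $1+e^{-1}$ cannot be lowered.

**Proof of Theorem 2**: Replacing a value $p_k\le\rho$ by $0$ does not change the record. Thus (5) applies, with or without truncation. By (4), it suffices to prove the upper bounds for $\hat\pi_0^D$.

Fix $k\in\mathcal T$, set $p_k=0$, and condition on the false null $p$-values. With the $U_i$ of (1), define
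$$D=1-\max_{i\in\mathcal T_k}U_i,$$
where $D=1$ if $\mathcal T_k$ is empty. Then $P(D>u)=(1-u)^{m_0-1}$ for $0<u<1$, and so
$$E(D-t)_+=\frac{(1-t)^{m_0}}{m_0},\qquad0\le t\le1.\tag{9}$$

We compare the estimator with a conditional mean of $D$. This idea is related to the expected randomization of Meah and Döhler (2026, Section 3.3), but here we condition on an adaptively collected record.

Let $\mathcal R$ be the final record, which has finitely many possible values. For $i\in\mathcal T_k$ and $s\in S_i\cup\{0\}$, we have $p_i>s$ exactly when $U_i>s$. Each question is determined by the earlier answers. A given record therefore occurs exactly when all of its answers are true, and this event is a product of intervals in $(U_i)_{i\in\mathcal T_k}$.

Consequently, given $\mathcal R$, these $U_i$ are independent. The active ones are uniform on $(\lambda_i,1)$, and the inactive ones satisfy $U_i\le\lambda_i\le\eta$. For $0<u<1-\eta$, it follows that
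$$P(D>u\mid\mathcal R)=\prod_{i\in A\cap\mathcal T_k}\Big(1-\frac u{1-\lambda_i}\Big)\ge\prod_{i\in A}\Big(1-\frac u{1-\lambda_i}\Big),$$
since every factor lies in $[0,1]$. Integrating over $u$ gives
$$\frac1{m\hat\pi_{0k}^D}\le E(D\mid\mathcal R).\tag{10}$$

*Part (a).* By (9), $ED=1/m_0$. The result follows from (5) and (10).

*Part (b).* By (10), Jensen's inequality and (9),
$$E\max\Big\{\frac1m,\frac1{m\hat\pi_{0k}^D}\Big\}\le E\max\Big\{\frac1m,D\Big\}=\frac1m+\frac{(1-1/m)^{m_0}}{m_0}.$$
Hence $\mathrm{FDR}\le\alpha\{m_0/m+(1-1/m)^{m_0}\}$. This expression is non-decreasing in $m_0$, which gives the first bound.

For the second bound, use the notation $q,\mu,h,B_l$ of Step 1 with $\bar\eta$ in place of $\eta$. Let $\mathcal G$ be generated by $\min\{U_i,\bar\eta\}$, $i\in\mathcal T_k$, and let $W\sim\text{Binomial}(m_0-1,q)$ count those $U_i$ that exceed $\bar\eta$. Considering $W\ge1$ and $W=0$ separately, we find
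$$E(D\mid\mathcal G)=\frac q{1+W}+(D-q)_+.$$
The record is $\mathcal G$-measurable up to a null set, so $D$ may be replaced by $E(D\mid\mathcal G)$ in (10). Jensen's inequality, (9), (6) and (7) now give
$$\frac{\mathrm{FDR}}\alpha\le m_0Eh(1+W)+\bar\eta^{m_0}=1+E(B_{m_0}/\mu-1)_+\le K_m(\bar\eta)+\bar\eta^m.$$

*Part (c).* Take $m$ true null BTs with a common total count $c$. Use the rule that moves an active threshold to the next support point below one for as long as such a move exists. If $\rho<p_{(m)}<1$, this rule ends with $A$ empty and $\eta=p_{(m)}$. Both estimators then equal $1/\{m(1-p_{(m)})\}$.

Let $c\to\infty$ as in Step 4. On $\{U_{(m)}>\rho\}$, the indicator of a rejection converges almost surely to that of the event
$$U_{(i)}\le\min\{\rho,\ i\alpha G/m\}\ \text{ for some } i,\qquad\text{where } G=\max\{1,m(1-U_{(m)})\}.$$
Let $L$ count the $U_i$ not exceeding $\rho$. Conditioning on the values above $\rho$ and applying Simes' identity, we see that the supremum in question is at least
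$$E\Big[\min\Big\{1,\frac{\alpha GL}{m\rho}\Big\}\,I(U_{(m)}>\rho)\Big].$$
As $m\to\infty$, $L/(m\rho)\to1$ in probability, and $m(1-U_{(m)})$ converges in distribution to a standard exponential variable $Y$. The expectation therefore tends to
$$E\min\{1,\alpha\max(1,Y)\}=\alpha\Big(1+\int_1^{1/\alpha}e^{-y}dy\Big)=\alpha(1+e^{-1}-e^{-1/\alpha}).\qquad\square$$

The proof of (10) also applies when the thresholds $\lambda_i\in(S_i\cup\{0\})\setminus\{1\}$ are fixed in advance and the record is $A=\{i:p_i>\lambda_i\}$. In that case $\hat\pi_0^D$ is non-decreasing in the $p$-values, so FDR control holds without any cut-off. By (4), it uniformly improves on $\hat\beta$, which is then the rescaled Storey estimator of Meah and Döhler (2026).

## 5 Remarks

At $\alpha=0.05$, the worst FDR after truncation is $0.0593$ for fixed thresholds and $0.0684$ for sequential ones, to four decimals. The procedures of Chen et al. (2018) and Biswas and Chattopadhyay (2020) become valid if the truncation is dropped, or if $\alpha$ is divided by $n^{-1}\sum_jK_m(\eta_j)$. For orientation, $K_{100}(0.5)\approx1.040$, $K_{100}(0.95)\approx1.165$ and $K_{1000}(0.95)\approx1.055$.

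Algorithm 1 also offers a partial substitute for truncation that leaves the level intact. Any rule may be instructed to stop before a question whose answer could take $\hat\beta$ above one. Theorem 2(a) still applies. The final estimate is at most one whenever the initial one is, and in particular whenever $\hat\pi_0^S(\rho)\le1$. On that event all the BH rejections are retained, provided $\rho\ge\alpha$.

The two constants are worst cases over the supports, and a given family of very coarse tests may have a much smaller FDR. We have not determined the exact supremum in Theorem 1(c) for $\alpha>1/4$. For a fixed $\alpha$, the bounds in Theorem 2 leave a gap of $\alpha e^{-1/\alpha}$. All the results rely on independence.
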